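# Vecchia Approximations in Polylogarithmic Time per Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a Vecchia-type approximation of Gaussian processes in fixed dimension that attains Kullback–Leibler error $\varepsilon$ on $n$ observations with polylogarithmic work per observation. Such guarantees were known for Green's functions of integer-order elliptic operators with Dirichlet boundary conditions, observed without noise at homogeneous sites. Ours covers Matérn kernels of every smoothness, as well as squared exponential, powered exponential and Cauchy kernels. It holds at arbitrary sites, in arbitrary order, and with or without noise. The sites and the length scale affect the cost only through the logarithm of the smallest eigenvalue of the covariance matrix. The method conditions each observation on a few multiscale summaries of its predecessors. It is deterministic and fully dynamic: insertions, deletions, posterior means, posterior covariances and the log-likelihood each take polylogarithmic time in the worst case.

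## 1 Introduction

Gaussian processes (GPs) are a standard model for unknown functions in regression, spatial statistics and Bayesian optimization. Their posterior and likelihood are available in closed form, but a dense Cholesky factorization takes $O(n^3)$ operations for $n$ observations. Each further observation takes another $O(n^2)$.

A widely used remedy is due to Vecchia (1988). It orders the observations and conditions each on a few of its predecessors (Datta et al., 2016; Katzfuss and Guinness, 2021). The main guarantee is Theorem 3.4 of Schäfer, Katzfuss and Owhadi (2021), which builds on Schäfer, Sullivan and Owhadi (2021). It gives Kullback–Leibler (KL) error $\varepsilon$ in time $O(n\log^{2d}(n/\varepsilon))$ in dimension $d$, under four restrictions:

1. The kernel is the Green's function of a local elliptic operator of integer order.
2. The process vanishes on the boundary.
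3. The sites are homogeneously spread.
4. There is no noise.

These restrictions exclude most models in use. For instance, the planar Matérn kernels of smoothness $1/2$, $3/2$ and $5/2$ all have non-integer order. Schäfer, Katzfuss and Owhadi (2021, Sections 3.3.3 and 4.1) discuss all four restrictions, and leave non-integer orders, the Cauchy class and noise without proof. Kang et al. (2024, Section 3.2) leave the case without boundary conditions as a conjecture. The question is thus whether quasi-linear cost and vanishing KL error are compatible for the usual kernels and for general data.

Other approaches answer parts of this question. On an interval, Matérn processes have exponentially accurate Markov approximations (Bolin et al., 2025). Polylogarithmically many inducing points suffice for the squared exponential kernel with a fixed length scale, whereas the corresponding bounds for Matérn kernels are polynomial in $n$ (Burt et al., 2020). Fast summation (Greengard and Strain, 1991) accelerates products with the kernel matrix, but does not by itself give its inverse or determinant. Hierarchical direct solvers rely on assumptions about intermediate ranks (Ambikasaran et al., 2016; Minden et al., 2017). For integer orders, Angleitner et al. (2023) prove that accurate hierarchical approximations of the inverse exist. We know of no previous quasi-linear algorithm with a KL guarantee for a Matérn kernel at arbitrary sites in dimension $d\ge2$.

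We answer the question affirmatively and remove all four restrictions. To do so, we condition on linear summaries of earlier observations in place of single observations. This idea appears in Sun and Stein (2016) and, for prediction, in Arora and Geoga (2026). Our summaries come from a multiresolution basis in the spirit of Nychka et al. (2015) and Katzfuss (2017).

The paper contributes the following.

- Proposition 1 gives two conditions on a feature map under which an incomplete Cholesky factorization is accurate and can be updated locally.
- Theorem 1 shows that these conditions can be met for scale mixtures of Gaussian kernels. This yields KL error $\varepsilon$ for every ordering, and GP regression with polylogarithmic update and query times.
- Theorem 2 is the underlying screening bound. It places no condition on the sites.
- Corollary 1 gives a quasi-linear sampler for determinantal point processes with these kernels.

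Section 2 sets up the problem, and Section 3 collects facts on Gaussian kernels. Section 4 contains the construction and the main theorem, and Section 5 concludes. The remaining proofs and the algorithm are in the Appendix.

## 2 Sequential Conditioning

Let $f$ be a centered GP on $\mathbb R^d$ with kernel $k$. We observe $Z_i=f(x_i)+e_i$, with independent errors $e_i\sim\mathcal N(0,\sigma_i^2)$. Write $K=(k(x_i,x_{i'}))_{i,i'}$, $D=\operatorname{diag}(\sigma_i^2)$, $\Sigma=K+D$ and $k_x=(k(x,x_i))_i$. Given $Z=z$, the quantities of interest are

$$
\bar f(x)=k_x^\top\Sigma^{-1}z,\qquad \bar k(x,y)=k(x,y)-k_x^\top\Sigma^{-1}k_y,\qquad -2\log p(z)=\log\det(2\pi\Sigma)+z^\top\Sigma^{-1}z .
$$

We denote the Euclidean, spectral and Frobenius norms by $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Costs count exact operations on real numbers, including square roots, exponentials and logarithms. Integer parts are used only to locate points in grids.

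### 2.1 Local Conditioning Schemes

**Definition 1 (Local scheme).** A *local conditioning scheme* of width $m$ and cost $W$ holds a set of observations and a vector $w$ of summaries. Each summary is a linear function of $z$, with coefficients that depend only on the sites and noise levels held. We require:

1. Inserting or deleting an observation changes at most $m$ summaries.
2. On request, the scheme returns approximations $\tilde f(x)$, $\tilde k(x,y)$ and $\log\tilde p(z)$. The value $\tilde f(x)$ is a linear combination of at most $m$ summaries.
3. Each insertion, deletion or request takes at most $W$ operations.

Insert $n$ observations in any order, and let $\tilde f_i,\tilde k_i$ be the outputs just before the $i$th insertion. They define the Vecchia-type approximation

$$
\mathbb Q(dz)=\prod_{i=1}^n\mathcal N\big(dz_i;\ \tilde f_i(x_i),\ \tilde k_i(x_i,x_i)+\sigma_i^2\big).\tag{1}
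$$

We can evaluate the density of $\mathbb Q$, or draw from it, in $O(nW)$ operations.

**Remark 1.** The classical approximation uses $w=z$. These summaries are free, but it is unclear how many are needed. At the other extreme, $\bar f(x)$ is a single summary that loses nothing, but it is expensive to form. The difficulty is to control accuracy and cost together.

### 2.2 Conditioning in Weight Space

Let $\phi$ be a feature map with countably many coordinates, of which finitely many are nonzero at each point. Fix $\theta>0$. The *surrogate model* has kernel $\hat k(x,y)=\phi(x)^\top\phi(y)$ and noise matrix $\hat D=D+\theta I$. Let $\Phi$ have rows $\phi(x_i)^\top$, and set

$$
\hat\Sigma=\hat D+\Phi\Phi^\top,\qquad P=I+\Phi^\top\hat D^{-1}\Phi,\qquad h=\Phi^\top\hat D^{-1}z .
$$

By the Woodbury and determinant identities, the posterior mean, the posterior covariance and $-2$ times the log-likelihood of the surrogate are

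$$
\phi(x)^\top P^{-1}h,\qquad \phi(x)^\top P^{-1}\phi(y),\qquad \log\det(2\pi\hat D)+\log\det P+z^\top\hat D^{-1}z-h^\top P^{-1}h.\tag{2}
$$

**Definition 2 (Block graph).** A *block graph* partitions the features into blocks of size $R$, gives each block a stage in $\{1,\dots,T\}$, and declares some pairs of distinct blocks adjacent. Adjacent blocks must have different stages. Two distinct blocks that are both nonzero at some point must be adjacent. The parents $\mathrm{pa}(b)$ of a block $b$ are its adjacent blocks of later stage, and $\Delta\ge1$ bounds their number.

The incomplete Cholesky factor $L$ of $P$ is computed stage by stage from

$$
\begin{aligned}
S_{b'b}&=P_{b'b}-\sum_{c:\ b,b'\in\mathrm{pa}(c)}L_{b'c}L_{bc}^\top, && b'\in\{b\}\cup\mathrm{pa}(b),\\
L_{bb}&=\operatorname{chol}(S_{bb}),\qquad L_{b'b}=S_{b'b}L_{bb}^{-\top}, && b'\in\mathrm{pa}(b).
\end{aligned}\tag{3}
$$

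All other blocks of $L$ vanish. If a block is zero at every site, its rows and columns in $P$ are those of the identity. By induction, the same holds for $L$. Matrix statements therefore concern only the finitely many remaining blocks.

Put $w=L^{-1}h$ and $\psi(x)=L^{-1}\phi(x)$. Replacing $P$ by $LL^\top$ in (2) gives the outputs

$$
\begin{aligned}
\tilde f(x)&=\psi(x)^\top w,\qquad \tilde k(x,y)=\psi(x)^\top\psi(y),\\
-2\log\tilde p(z)&=\log\det(2\pi\hat D)+2\sum_b\log\det L_{bb}+z^\top\hat D^{-1}z-|w|^2 .
\end{aligned}\tag{4}
$$

This is a Vecchia-type approximation of the posterior of the feature weights, with conditioning sets $\mathrm{pa}(b)$.

Let $\operatorname{Sch}_\tau(P)$ be the Schur complement that remains after eliminating stages $1,\dots,\tau$ exactly. Let $\Pi$ set to zero all entries between distinct non-adjacent blocks. Note that $\Pi P=P$.

**Proposition 1.** *Suppose that, for every data set held, $\|P\|\le\kappa$ and the following conditions are met.*

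1. *(Screening.) For $1\le\tau<T$ we have $\|(\mathrm{id}-\Pi)\operatorname{Sch}_\tau(P)\|_F\le\delta$, where $\delta(4\kappa)^T\le1/2$.*
2. *(Small ancestral sets.) For each $x$ there is a set $\mathcal C(x)$ of at most $M$ blocks that contains every block with $\phi_b(x)\neq0$ and the parents of each of its members.*

*Then (3) is well defined and*

$$
\|LL^\top-P\|_F\le\delta(4\kappa)^T .
$$

*With at most $n$ observations held, (4) is a local conditioning scheme of width $MR$. Its cost is $O\big(M\Delta^2(R^3+\log(nM\Delta))\big)$, apart from evaluating $\phi$ and listing the sets of blocks.*

**Sketch of the proof.** The recursion computes the exact factor of $P$ plus a perturbation made up of the discarded entries. By Condition 1, each stage multiplies this perturbation by at most $4\kappa$ and adds at most $\delta$. By Condition 2, an observation at $x$ affects only the columns of $L$ in $\mathcal C(x)$, and $\psi(x)$ is supported there. Appendix A gives the full proof.

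Limiting error growth by eliminating large, separated blocks together is a technique of Schäfer, Sullivan and Owhadi (2021). Updating only the ancestors of a change is familiar from exact sparse factorizations (Davis and Hager, 1999).

## 3 Background and Preliminaries

Our features come from splitting the kernel first by scale (Section 3.1) and then by location (Section 3.2).

### 3.1 Scale Mixtures of Gaussian Kernels

Let $k(x,y)=k_0(|x-y|)$, where $k_0$ is continuous and tends to zero at infinity. By Schoenberg (1938), $k$ is positive semidefinite in every dimension if and only if

$$
k_0(r)=\int_{(0,\infty)}e^{-r^2/t}\,\mu(dt)\tag{5}
$$

for a finite nonnegative measure $\mu$.

**Example 1 (Kernels).**

1. The Matérn kernel of smoothness $\nu>0$ is $k_0(r)=\Gamma(\nu)^{-1}\int_0^\infty v^{\nu-1}e^{-v-r^2/(4v)}\,dv$.
2. The powered exponential kernels are $\exp(-r^a)$ for $0<a\le2$. The case $a=2$ is the squared exponential kernel.
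3. The Cauchy kernels are $(1+r^a)^{-b}$ for $0<a\le2$ and $b>0$. The case $a=2$ is the rational quadratic kernel.

### 3.2 Local Expansions of the Gaussian Kernel

Fix $t>0$ and an integer $s\ge1$. Let $\mathcal A_t=(\sqrt t/s)\mathbb Z^d$ and $c_s=s^{-d}(2/\pi)^{d/2}$. For a center $a\in\mathcal A_t$, write $u=(x-a)/\sqrt t$ and $v=(y-a)/\sqrt t$, and define the windowed kernel

$$
G_{t,a}(x,y)=e^{-|u|^2}\,e^{-|u-v|^2/2}\,e^{-|v|^2}.
$$

We expand it in the usual Taylor features of a Gaussian kernel (see Cotter et al., 2011). For multi-indices $\beta$ of total degree at most $s^2$, put

$$
g_{t,a,\beta}(x)=\mathbf 1\{|u|\le s\}\,e^{-3|u|^2/2}\frac{u^\beta}{\sqrt{\beta!}},\qquad \tilde G_{t,a}(x,y)=\sum_{\beta}g_{t,a,\beta}(x)g_{t,a,\beta}(y).
$$

**Lemma 1.** *For all $x,y\in\mathbb R^d$:*

- *(a)* $\big|c_s\sum_aG_{t,a}(x,y)-e^{-|x-y|^2/t}\big|\le2^de^{-s^2/2}$.
- *(b)* $|G_{t,a}(x,y)-\tilde G_{t,a}(x,y)|\le e^{-s^2/2}e^{-(|u|^2+|v|^2)/2}$.
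- *(c)* $c_s\sum_ae^{-|u|^2/4}\le5^d$.

*Proof.* (a) The parallelogram law gives

$$
G_{t,a}(x,y)=e^{-|x-y|^2/t}\,e^{-2|a-(x+y)/2|^2/t}.
$$

By Poisson summation in each coordinate, $c_s$ times the sum over $a$ of the second factor is a product of $d$ numbers. Each differs from $1$ by at most $2\sum_{i\ge1}e^{-\pi^2s^2i^2/2}\le e^{-s^2/2}$.

(b) If $|u|>s$ or $|v|>s$, then $\tilde G_{t,a}=0$, and the claim follows from $G_{t,a}\le e^{-|u|^2-|v|^2}$. Otherwise, $\tilde G_{t,a}$ arises from $G_{t,a}=e^{-3(|u|^2+|v|^2)/2}e^{u\cdot v}$ by truncating the series of $e^{u\cdot v}$ at degree $s^2$. The remainder of this series is at most $2^{-s^2}e^{2|u||v|}\le e^{-s^2/2}e^{|u|^2+|v|^2}$.

(c) In each coordinate, the Riemann sum of $e^{-u^2/4}$ with step $1/s$ is at most $2\sqrt\pi+1<5$. ∎

## 4 Multiscale Vecchia Approximations

Section 4.1 states the assumptions. Section 4.2 constructs the features and verifies the two conditions of Proposition 1. Section 4.3 gives an application that uses deletions.

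### 4.1 Assumptions

**Assumption 1.** The kernel has the form (5) with $k_0(0)\le1$. There are $C_0,\gamma>0$ such that $k_0(0)-k_0(r)\le C_0r^\gamma$ and $k_0(r)\le C_0r^{-\gamma}$ for all $r>0$.

Every kernel in Example 1 qualifies. Since the sites range over all of $\mathbb R^d$, length scales, geometric anisotropy and input warpings can be absorbed into the sites.

**Assumption 2.** At any time, at most $n$ observations are held. They satisfy $0\le\sigma_i^2\le1$ and $\Sigma\succeq\lambda I$ for a known $\lambda\in(0,1]$.

**Remark 2.** The upper bounds on $k_0(0)$ and $\sigma_i^2$ only fix units. With noise, any positive lower bound on the $\sigma_i^2$ serves as $\lambda$, and sites may coincide. Without noise, suppose the sites are at least $q\le1$ apart. For $t\le q^2/\log(2n)$, the matrix $(e^{-|x_i-x_{i'}|^2/t})$ has off-diagonal entries at most $1/(2n)$. Hence

$$
K\succeq\tfrac12\,\mu\big((0,q^2/\log(2n)]\big)\,I .
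$$

For a Matérn kernel this gives $\log(1/\lambda)=O(\log(2n/q))$.

Unspecified constants depend only on $d$, $C_0$ and $\gamma$. For a target accuracy $\varepsilon\in(0,1]$ and a sufficiently small constant $c_0>0$, set

$$
\theta=c_0\,\varepsilon\lambda^3/n^2,\qquad \ell=\log(1/\theta)=O\big(\log(2n/(\lambda\varepsilon))\big).
$$

**Lemma 2.** *Under Assumption 1, there are $J=O(\ell^2)$ widths $0<t_1\le\dots\le t_J$ and weights $p_j\ge0$ with $\sum_jp_j\le1$ such that*

$$
\sup_{r\ge0}\Big|k_0(r)-\sum_{j=1}^Jp_je^{-r^2/t_j}\Big|\le\theta^2/2 .
$$

Approximations of this type are classical (see Beylkin and Monzón, 2010). We need nonnegative weights, so Appendix B includes a proof. The table $(p_j,t_j)$ does not depend on the data, and we treat it as the description of the kernel given to the algorithm. Appendix B gives it in closed form for Matérn kernels. For the squared exponential kernel, $J=1$.

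### 4.2 Main Theorem

**Theorem 1.** *Under Assumptions 1 and 2, there is a deterministic local conditioning scheme with*

$$
m=O(J^{2d+1}\ell^{3d})=O(\ell^{7d+2}),\qquad W=O(J^{4d+3}\ell^{9d})=O(\ell^{17d+6})
$$

*and the following properties.*

*(a) After any sequence of insertions and deletions, and for all $x,y\in\mathbb R^d$,*

$$
|\tilde f(x)-\bar f(x)|\le\varepsilon|z|,\qquad|\tilde k(x,y)-\bar k(x,y)|\le\varepsilon,\qquad|\log\tilde p(z)-\log p(z)|\le\varepsilon(1+|z|^2).
$$

*(b) For any $n$ sites and any ordering of them, (1) is a centered Gaussian law with*

$$
\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathbb Q\big)\le\varepsilon .
$$

**Remark 3.** Part (a) is a deterministic statement. It remains valid when the sites are chosen adaptively, as in Bayesian optimization, and when the data do not follow the model.

*Proof.* Set

$$
s=\lceil\sqrt{6\ell}\rceil,\qquad T=5^dJ,\qquad\rho=\lceil10T\ell\rceil,\qquad H_j=\rho s\sqrt{t_j}.
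$$

*Features.* For $j\le J$, $a\in\mathcal A_{t_j}$ and $\beta$ of degree at most $s^2$, let

$$
\phi_{j,a,\beta}=(p_jc_s)^{1/2}g_{t_j,a,\beta}.
$$

Since $e^{-s^2/2}\le\theta^3$, Lemmas 1 and 2 give

$$
\sup_{x,y}|\hat k(x,y)-k(x,y)|\le\theta^2/2+(2^d+5^d)\theta^3\le\theta^2.\tag{6}
$$

In particular, $|\phi(x)|^2\le2$ and $\|\Phi\|^2\le2n$. Thus $\|P\|\le1+2n/\theta\le\kappa:=3\theta^{-2}$.

*Blocks.* For $\iota\in\mathbb Z^d$, the block $b=(j,\iota)$ consists of all features of level $j$ whose center lies in $H_j(\iota+[0,1)^d)$. Its size is

$$
R=(\rho s^2)^d\binom{s^2+d}{d}=O(J^d\ell^{3d}).
$$

Because $s\sqrt{t_j}\le H_j$, its features vanish outside the box $B_b=H_j(\iota+[-1,2]^d)$. Distinct blocks $b,b'$ of levels $j,j'$ are adjacent if

$$
\operatorname{dist}_\infty(B_b,B_{b'})\le\min(H_j,H_{j'}),
$$

where the distance is taken in the maximum norm. The $T$ stages are the pairs $(j,\iota\bmod5)$ in lexicographic order, so narrow Gaussians are eliminated first.

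*Conditions.* We verify the two conditions of Proposition 1 below.

1. Section 4.2.1 shows screening with $\delta=4\theta^{-3}e^{-\rho}$.
2. Section 4.2.2 shows that we have a block graph with $\Delta=O(J)$ and ancestral sets of size $M=O(J^{d+1})$.

Since $\theta\le1/12$ and $T\ge5$,

$$
\delta(4\kappa)^T\le\theta^{-4}\,\theta^{10T}\,\theta^{-3T}\le\theta^4 .
$$

Proposition 1 therefore applies and yields

$$
\|LL^\top-P\|_F\le\theta^4.\tag{7}
$$

The width $MR$ and the cost $O(M\Delta^2R^3)$ have the stated orders. Evaluating $\phi(x)$, listing blocks and looking up stored entries fit within this cost. Appendix C derives (a) and (b) from (6) and (7) by matrix perturbation. ∎

#### 4.2.1 Screening at Arbitrary Sites

The inverse of $\Sigma$ itself need not decay quickly. The elimination, however, only involves inverses of covariance matrices from which all wider Gaussians have been removed. These inverses decay exponentially wherever the sites lie.

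**Theorem 2.** *Let $A$ be any set of pairs $(j,a)$ with $t_j\le t$, and let $\Phi_A$ consist of all columns $(j,a,\beta)$ of $\Phi$ with $(j,a)\in A$. For any collection of at most $n$ sites, the matrix $\Sigma_A=\hat D+\Phi_A\Phi_A^\top$ satisfies*

$$
|(\Sigma_A^{-1})_{ii'}|\le\frac2\theta\exp\Big(-\frac{|x_i-x_{i'}|}{s\sqrt t}\Big).
$$

*Proof.* We use the exponential conjugation of Combes and Thomas (1973). Fix $\alpha\in\mathbb R^d$ with $|\alpha|=1/(s\sqrt t)$. Let $E=\operatorname{diag}(e^{\alpha\cdot x_i})$ and $B=E\Sigma_AE^{-1}$. The symmetric part of $B$ is $\hat D$ plus the matrix of the kernel

$$
\sum_{(j,a)\in A}p_jc_s\cosh\big(\alpha\cdot(x-y)\big)\,\tilde G_{t_j,a}(x,y).\tag{8}
$$

We show that each term is almost positive semidefinite.

Fix $(j,a)$ and put $\eta=\alpha\sqrt{t_j}$. Then $|\eta|\le1/s$ and $\alpha\cdot(x-y)=\eta\cdot(u-v)$. For $\omega\sim\mathcal N(0,I_d)$, the product formula for cosines gives

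$$
\cosh\big(\eta\cdot(u-v)\big)\,e^{-|u-v|^2/2}=e^{|\eta|^2/2}\,\mathbb E\big[\cos(\eta\cdot\omega)\cos(\omega\cdot(u-v))\big].
$$

On the event $|\eta\cdot\omega|\le1$, the weight $\cos(\eta\cdot\omega)$ is positive. This event therefore contributes a positive semidefinite kernel. Its complement has probability at most $2e^{-s^2/2}\le2\theta^3$ and contributes at most $4\theta^3$ in absolute value.

Multiplication by $e^{-|u|^2}e^{-|v|^2}$ preserves positive semidefiniteness. By Lemma 1(b) and $\cosh(\eta\cdot(u-v))\le e^{|u|+|v|}$, the kernel $\cosh(\alpha\cdot(x-y))\tilde G_{t_j,a}(x,y)$ is thus positive semidefinite up to a pointwise error of at most

$$
4\theta^3e^{-|u|^2-|v|^2}+\theta^3e^{|u|+|v|-(|u|^2+|v|^2)/2}\le9\theta^3e^{-|u|^2/4}.
$$

Now sum over $A$ and use Lemma 1(c). The matrix of (8) is positive semidefinite up to an error with entries at most $9\cdot5^d\theta^3$. This error has spectral norm at most $9\cdot5^dn\theta^3\le\theta/2$.

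As $\hat D\succeq\theta I$, we obtain $\xi^\top B\xi\ge\theta|\xi|^2/2$ for every real vector $\xi$. Hence $\|B^{-1}\|\le2/\theta$. Finally,

$$
(B^{-1})_{ii'}=e^{\alpha\cdot(x_i-x_{i'})}(\Sigma_A^{-1})_{ii'},
$$

and we choose $\alpha$ in the direction of $x_i-x_{i'}$. ∎

**Remark 4.** The decay length $s\sqrt t$ grows only like $\sqrt{\log(1/\theta)}$. A generic bound in terms of the condition number would give a power of $1/\theta$. Also, each window keeps its own factor $e^{-|u-v|^2/2}$, so the argument works term by term. This is what allows a level to be only partly eliminated.

We now verify Condition 1. Let stage $\tau$ belong to level $j$, and let $A$ collect the pairs in stages $1,\dots,\tau$. By the Woodbury identity,

$$
\operatorname{Sch}_\tau(P)=I+\Phi_{A^c}^\top\Sigma_A^{-1}\Phi_{A^c}.
$$

All remaining blocks have level at least $j$. If two distinct ones are not adjacent, their boxes are more than $H_j$ apart. Let $\Omega$ keep the entries of $\Sigma_A^{-1}$ with $|x_i-x_{i'}|>H_j$ and set the others to zero. Then

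$$
(\mathrm{id}-\Pi)\operatorname{Sch}_\tau(P)=(\mathrm{id}-\Pi)\big(\Phi_{A^c}^\top\Omega\,\Phi_{A^c}\big).
$$

Theorem 2 with $t=t_j$ gives $\|\Omega\|_F\le2n\theta^{-1}e^{-\rho}$. The left-hand side therefore has Frobenius norm at most $4n^2\theta^{-1}e^{-\rho}\le\delta$.

#### 4.2.2 Size of the Ancestral Sets

**Theorem 3.** *The blocks above form a block graph with $\Delta=9^dJ$. Condition 2 of Proposition 1 holds with $M=J(8T+4)^d$ and*

$$
\mathcal C(x)=\big\{b=(j,\iota):\ \operatorname{dist}_\infty(x,B_b)\le4\operatorname{stage}(b)\,H_j\big\}.
$$

*Proof.* Two distinct blocks of one stage have indices that differ by at least $5$ in some coordinate. Their boxes are at least $2H_j$ apart, so they are not adjacent. Blocks that are nonzero at a common point have intersecting boxes and are adjacent.

Let $b$ have level $j$. A parent of $b$ has some level $j'\ge j$, and its box meets a fixed cube of side $5H_j\le5H_{j'}$. At most $9^d$ boxes of level $j'$ do so. This gives $\Delta$.

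The set $\mathcal C(x)$ contains every block whose box contains $x$, and it has at most $(8T+4)^d$ blocks on each level. If $b\in\mathcal C(x)$ and $b'\in\mathrm{pa}(b)$, then

$$
\operatorname{dist}_\infty(x,B_{b'})\le4\operatorname{stage}(b)H_j+3H_j+H_j\le4\operatorname{stage}(b')H_{j'}.
$$

Hence $b'\in\mathcal C(x)$. ∎

### 4.3 Sampling Determinantal Point Processes

Deletions give all $n$ leave-one-out predictions in $O(nW)$ operations. They also give a sampler for determinantal point processes. For general kernel matrices, the known samplers that are quasi-linear in $n$ carry a factor polynomial in the size of the sample (Dereziński et al., 2019; Anari et al., 2022). For our kernels this factor disappears.

**Corollary 1.** *Let Assumption 1 hold, let $\zeta\ge2$, and fix any $n$ sites. The law $\mathbb P(Y)\propto\det(\zeta K_{YY})$ on subsets of the sites can be sampled to total variation error $\varepsilon$ in $O(n\log^{17d+6}(n\zeta/\varepsilon))$ operations.*

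Smaller values of $\zeta$ can be absorbed into $\mu$.

*Proof.* Put $\lambda=\varepsilon/(2n\zeta)$ and $K'=K+\lambda I$. Passing from $K$ to $K'$ increases every principal minor. It multiplies the normalizer $\det(I+\zeta K)$ by at most $(1+\zeta\lambda)^n$. The law thus changes by at most $n\zeta\lambda=\varepsilon/2$ in total variation.

We decide the sites one at a time. Let $V$ be the accepted sites and $U$ the undecided ones. By multilinearity of the determinant (see Kulesza and Taskar, 2012),

$$
\sum_{V\subseteq Y\subseteq V\cup U}\det(\zeta K'_{YY})=\det\big(\zeta K'_{V\cup U,V\cup U}+\operatorname{diag}(\mathbf 1_U)\big).
$$

Hold the sites of $V$ with noise variance $\lambda$, and those of $U$ with noise variance $\lambda+1/\zeta$. To decide $i\in U$, delete it. The ratio of the above determinants without and with $i$ is its conditional probability of rejection, namely

$$
\big(1+\zeta\lambda+\zeta\bar k(x_i,x_i)\big)^{-1}.
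$$

If $i$ is accepted, reinsert it with noise variance $\lambda$.

Apply Theorem 1 with accuracy $\lambda$. Since $\tilde k(x_i,x_i)\ge0$, each probability is computed to within $\zeta\lambda$. Coupling the $n$ decisions adds at most $\varepsilon/2$ to the error. ∎

## 5 Conclusion

We showed that quasi-linear cost and vanishing KL error are compatible for the standard isotropic kernels in every fixed dimension. Integer order, boundary conditions, homogeneous sites and noiseless data are all unnecessary. The argument rests on two facts.

1. A sum of narrow windowed Gaussian kernels and a tiny nugget has an exponentially decaying inverse at any sites.
2. When separated blocks are eliminated together from fine to coarse, each point has only polylogarithmically many ancestors.

The result concerns asymptotic complexity in exact arithmetic. The powers of the logarithm are large, and we make no claim about practical speed. In their own setting, Schäfer, Katzfuss and Owhadi (2021) obtain a smaller power. Our guarantee is for conditioning on summaries and does not assert that conditioning on nearest observations is equally accurate. Some restriction on the dimension is to be expected, in view of the conditional lower bounds of Backurs et al. (2017) for high-dimensional kernel ridge regression. The best power of the logarithm for a given $d$ remains open.

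## Appendix A: Proof of Proposition 1

**Accuracy.** Blocks of one stage are not adjacent, so (3) is equivalent to the following procedure. Start from $S^{(0)}=P$. For $\tau=1,\dots,T-1$, eliminate stage $\tau$ from $S^{(\tau-1)}$ and apply $\Pi$ to obtain $S^{(\tau)}$. For each $\tau\le T$, the columns of $L$ in stage $\tau$ are the corresponding columns of the Cholesky factor of $S^{(\tau-1)}$.

Let $E_\tau$ be the change made by $\Pi$ in step $\tau$, padded with zeros. Put $F_\tau=E_1+\dots+E_\tau$ and $F_0=0$. The matrix $E_\tau$ involves only stages later than $\tau$. Successive Schur complements compose, so as long as the matrices are positive definite,

$$
S^{(\tau)}=\operatorname{Sch}_\tau(P+F_\tau),\qquad E_\tau=(\Pi-\mathrm{id})\operatorname{Sch}_\tau(P+F_{\tau-1}).
$$

Suppose $\|F_{\tau-1}\|_F\le1/2$. Then $P+F_{\tau-1}\succeq I/2$, so step $\tau$ is well defined. Condition 1 and Lemma 3 below give $\|E_\tau\|_F\le\delta+3\kappa\|F_{\tau-1}\|_F$. As $\kappa\ge1$, induction yields

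$$
\|F_\tau\|_F\le\delta+4\kappa\|F_{\tau-1}\|_F\le\delta\sum_{i=0}^{\tau-1}(4\kappa)^i\le\delta(4\kappa)^T\le\tfrac12 .
$$

The matrices $E_\tau,E_{\tau+1},\dots$ do not affect the Cholesky columns of stage $\tau$. Hence $LL^\top=P+F_{T-1}$, which proves the bound.

**Locality.** Write forward substitution as

$$
\tilde h_b=h_b-\sum_{c:\ b\in\mathrm{pa}(c)}L_{bc}w_c,\qquad w_b=L_{bb}^{-1}\tilde h_b.\tag{9}
$$

Insert or delete an observation at $x$, and consider a block $b\notin\mathcal C(x)$. Since $\phi_b(x)=0$, neither $h_b$ nor column $b$ of $P$ changes. Every $c$ with $b\in\mathrm{pa}(c)$ also lies outside $\mathcal C(x)$. By induction over the stages in (3) and (9), neither $w_b$ nor column $b$ of $L$ changes. The same induction shows $\psi_b(x)=0$. The width is therefore at most $MR$.

**Cost.** The algorithm in Appendix D stores $S$, $L$, $\tilde h$ and $w$. After its first step, and after each pass of its loop, the stored $S$ and $\tilde h$ satisfy their defining equations in (3) and (9) with the new $P,h$ and the stored $L,w$. When a block is reached, all blocks of earlier stages already have their correct new values, because they have either been recomputed or lie outside $\mathcal C(x)$. So the block receives its correct new value too. The state after an update is thus exactly the one that (3) and (9) define for the current data, and errors do not accumulate across updates.

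Each of the at most $M$ blocks requires $O(\Delta^2)$ operations on $R\times R$ matrices. We keep only entries that differ from their initial values, in a balanced search tree. There are $O(nM\Delta)$ of them, which gives the stated cost. The vector $\psi(x)$ is found by forward substitution within $\mathcal C(x)$. The terms of $\log\tilde p(z)$ are kept as running sums. ∎

**Lemma 3.** *If $I\preceq P\preceq\kappa I$ and $F$ is symmetric with $\|F\|_F\le1/2$, then*

$$
\|\operatorname{Sch}_\tau(P+F)-\operatorname{Sch}_\tau(P)\|_F\le3\kappa\|F\|_F .
$$

*Proof.* Let $P'$ lie on the segment from $P$ to $P+F$. Index the eliminated and remaining coordinates by $1$ and $2$, and put

$$
X=\begin{pmatrix}-(P'_{11})^{-1}P'_{12}\\ I\end{pmatrix}.
$$

The derivative of $\operatorname{Sch}_\tau$ at $P'$ in the direction $F$ is $X^\top FX$. Moreover,

$$
\tfrac12X^\top X\preceq X^\top P'X=\operatorname{Sch}_\tau(P')\preceq P'_{22}\preceq(\kappa+\tfrac12)I .
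$$

Hence $\|X\|^2\le3\kappa$, and integration along the segment gives the claim. ∎

## Appendix B: Proof of Lemma 2

By (5),

$$
\mu((0,r^2])\le\frac{k_0(0)-k_0(r)}{1-e^{-1}},\qquad\mu([r^2,\infty))\le e\,k_0(r).
$$

Under Assumption 1, the mass outside $[\theta^C,\theta^{-C}]$ is thus at most $\theta^2/4$ for a suitable constant $C$. Discard this mass. In the variable $y=1/t$, split the remaining range into $O(\ell)$ intervals of the form $[U,2U)$.

On such an interval, the Taylor polynomial of $y\mapsto e^{-yr^2}$ of degree $2g-1$ at $3U/2$ has error at most

$$
\frac{(Ur^2/2)^{2g}e^{-Ur^2}}{(2g)!}\le4^{-g},
$$

uniformly in $r$. Replace the measure on the interval by its Gauss quadrature rule with $g$ nodes, or keep it if it has at most $g$ support points. The rule has nonnegative weights and nodes in $[U,2U]$, and it is exact up to degree $2g-1$. In particular, it preserves the mass. The total error of these replacements is at most $2\cdot4^{-g}$, which is at most $\theta^2/4$ for some $g=O(\ell)$. ∎

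**Closed form for Matérn kernels.** Here constants may depend on $\nu$. We have $k_0(r)=\int_{\mathbb R}\chi_r(y)\,dy$, where

$$
\chi_r(y)=\Gamma(\nu)^{-1}\exp\big(\nu y-e^y-r^2e^{-y}/4\big).
$$

On the strip $|\operatorname{Im}y|\le\pi/3$, this entire function is bounded in modulus by $\Gamma(\nu)^{-1}\exp(\nu\operatorname{Re}y-e^{\operatorname{Re}y}/2)$. The bound tends to zero at both ends and has integral $2^\nu$. By Theorem 5.1 of Trefethen and Weideman (2014), the trapezoidal rule with step $\delta_0$ therefore has error at most $2^{\nu+1}/(e^{2\pi^2/(3\delta_0)}-1)$.

Take $\delta_0=1/(C\ell)$ and keep the nodes $y=j\delta_0$ with $|y|\le C\ell$. For large $C$, the total error is at most $\theta^2/4$. This gives $O(\ell^2)$ widths $4e^{j\delta_0}$ with weights $\delta_0\chi_0(j\delta_0)$. The case $r=0$ shows that normalizing the weights to sum to one adds at most $\theta^2/4$.

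## Appendix C: Error Bounds in Theorem 1

**From the outputs to the surrogate.** By (7) and $P\succeq I$, we have $\|(LL^\top)^{-1}-P^{-1}\|\le2\theta^4$. Also $|\phi(x)|\le\sqrt2$ and $|h|\le\sqrt{2n}\,|z|/\theta$. The means, covariances and quadratic forms in (2) and (4) therefore differ by at most

$$
4\sqrt n\,\theta^3|z|,\qquad4\theta^4,\qquad4n\theta^2|z|^2,
$$

respectively. Each site lies in at most $4^dJ$ boxes. The nontrivial part of $P$ thus has dimension $N\le4^dJnR\le\theta^{-2}$ when $c_0$ is small. Consequently,

$$
|\log\det(LL^\top)-\log\det P|\le2\sqrt N\,\theta^4\le2\theta^3 .
$$

**From the surrogate to the model.** By (6), $\|\hat\Sigma-\Sigma\|\le\theta+n\theta^2\le2\theta\le\lambda/2$. Hence

$$
\|\hat\Sigma^{-1}\|\le\frac2\lambda,\qquad\|\hat\Sigma^{-1}-\Sigma^{-1}\|\le\frac{4\theta}{\lambda^2},\qquad|\log\det\hat\Sigma-\log\det\Sigma|\le\frac{4n\theta}\lambda .
$$

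Further, $|k_x|\le\sqrt n$ and $|\hat k_x-k_x|\le\sqrt n\,\theta^2$. Insert these bounds into the formulas at the start of Section 2 and add the errors from the previous paragraph. The three inequalities of part (a) follow, with $\varepsilon$ replaced by

$$
\varepsilon_1=Cn\theta/\lambda^2=Cc_0\,\varepsilon\lambda/n
$$

for an absolute constant $C$. For small $c_0$ we have $\varepsilon_1\le\min(\varepsilon,\lambda/4)$, which proves (a).

**The KL divergence.** Let $\bar f_i(x_i)$ and $v_i$ be the true conditional mean and variance of $Z_i$ given its predecessors. Put $\tilde v_i=\tilde k_i(x_i,x_i)+\sigma_i^2$. Assumption 2 gives $v_i\ge\lambda$, and we have just shown $|\tilde v_i-v_i|\le\varepsilon_1$. Thus $\tilde v_i\ge\lambda/2$ and $|v_i/\tilde v_i-1|\le2\varepsilon_1/\lambda\le1/2$.

The variances $\tilde v_i$ do not depend on $z$, and the means $\tilde f_i(x_i)$ are linear in $z_1,\dots,z_{i-1}$. So $\mathbb Q$ is a centered Gaussian law. The chain rule, the bound $\mathbb E|Z|^2\le2n$ and the inequality $x-\log(1+x)\le x^2$ for $|x|\le1/2$ give

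$$
\begin{aligned}
\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathbb Q\big)
&=\frac12\sum_{i=1}^n\Big(\frac{v_i}{\tilde v_i}-1-\log\frac{v_i}{\tilde v_i}+\frac{\mathbb E\big(\tilde f_i(x_i)-\bar f_i(x_i)\big)^2}{\tilde v_i}\Big)\\
&\le n\Big(\frac{2\varepsilon_1^2}{\lambda^2}+\frac{2n\varepsilon_1^2}\lambda\Big)\le4C^2c_0^2\varepsilon^2\le\varepsilon .
\end{aligned}
$$

This proves (b). ∎

## Appendix D: Algorithm

**Initial state.** Every block has $S_{bb}=L_{bb}=I$. All other entries of $S$ and $L$, and all entries of $\tilde h$ and $w$, are zero. Initial values are not stored.

**Update with $(x,\sigma^2,z_0)$.** Use the sign $+$ for an insertion and $-$ for a deletion.

1. For each block $b$ whose box contains $x$:
   - add $\pm\phi_b(x)z_0/(\sigma^2+\theta)$ to $\tilde h_b$;
   - for each $b'\in\{b\}\cup\mathrm{pa}(b)$, add $\pm\phi_{b'}(x)\phi_b(x)^\top/(\sigma^2+\theta)$ to $S_{b'b}$.
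2. For each $c\in\mathcal C(x)$, in order of increasing stage:
   - For each $b\in\mathrm{pa}(c)$, add $L_{bc}w_c$ to $\tilde h_b$. For each such $b$ and each $b'\in\mathrm{pa}(c)\cap(\{b\}\cup\mathrm{pa}(b))$, add $L_{b'c}L_{bc}^\top$ to $S_{b'b}$.
   - Set $L_{cc}=\operatorname{chol}(S_{cc})$, $w_c=L_{cc}^{-1}\tilde h_c$, and $L_{bc}=S_{bc}L_{cc}^{-\top}$ for $b\in\mathrm{pa}(c)$.
   - Subtract the products from the first item again, now with the new values.
3. Update the running sums in (4).

**Query at $x$.** Set $\psi=\phi(x)$. For each $c\in\mathcal C(x)$, in order of increasing stage, replace $\psi_c$ by $L_{cc}^{-1}\psi_c$ and then subtract $L_{bc}\psi_c$ from $\psi_b$ for every $b\in\mathrm{pa}(c)$. The result is $\psi(x)$, and (4) gives the outputs.
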